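# The k-node-connected subgraph polytope: Fan-partition inequalities and facet conditions

Claude

*Autonomous unpublished manuscript*

**Keywords:** k-node-connected graph, Polytope, Facets, Node-cuts, Matchings

## Abstract

Mahjoub, Diarrassouba, Mahjoub and Taktak (2017) introduced the F-node-partition inequalities for the k-node-connected subgraph polytope. They stated sufficient facet conditions for an odd cycle of parts around a core, each part having residual demand one. We introduce a stronger class, the fan-partition inequalities, for every $k\ge2$. For complete graphs we give necessary and sufficient facet conditions, provided that the core has at least $k+2$ nodes, that there are at least two parts, and that single-node parts have demand one. The other parts may have any demand. For general $(k+1)$-node-connected graphs with unit demands, an odd number of parts, and suitably connected core and parts, we give sufficient conditions in terms of matchings. These are also necessary under a local assumption on the edges. Finally, we show that the earlier facet theorem needs further hypotheses, and we determine exactly which.

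## 1. Introduction

A communication network should stay connected when some of its sites break down. If any $k-1$ sites may fail together, the network has to be $k$-node-connected. Given a graph $G=(V,E)$ with edge weights, the *k-node-connected subgraph problem* (kNCSP) asks for a spanning subgraph of minimum weight with this property. Exact algorithms for it rely on strong valid inequalities for the associated polytope kNCSP(G).

The polyhedral study of the problem goes back to Grötschel and Monma (1990). Grötschel, Monma, and Stoer (1992, 1995) study partition, node-partition and cover inequalities in a more general model, as well as comb inequalities for low connectivity. The F-partition inequalities originate in Mahjoub (1994), and Bendali et al. (2010) give sufficient conditions for them to define facets in the $k$-edge-connected case.

The closest work is Mahjoub et al. (2017), where F-node-partition inequalities are considered for kNCSP(G). These involve a core and parts $V_1,\dots,V_p$. Theorem 9 of that paper states that they define facets when the parts lie on an odd cycle, each part lacks exactly one unit of connectivity, and several further conditions hold.

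Our starting point is that one can remove from such an inequality all the edges between a part and a node of the core, at the same cost as a single edge. This leads to the *fan-partition inequalities*, for which we prove the following.

- They imply the F-node-partition inequalities with $p\ge2$ (Theorem 2). They can be strictly stronger under the hypotheses of Theorem 9 of Mahjoub et al. (2017), so that theorem does not hold as stated (Remark 1).
- Suppose that $G$ is complete, $p\ge 2$, the core has at least $k+2$ nodes, and single-node parts have demand one. Then four counting conditions characterize the facets (Theorem 3).
- For general graphs with unit demands, under the assumptions (H1) and (H2) of Section 5.2, the odd cycle can be replaced by a matching criterion. The criterion is also necessary under a local assumption (Theorem 4). For the odd cycles of Mahjoub et al. (2017) we get an exact answer without this last assumption (Corollary 3).

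Several tools are borrowed. Halving the total deficiency of disjoint node sets is a standard lower bound in connectivity augmentation (see Jackson and Jordán (2005)). When all parts are single nodes, our inequalities are of the cover type of Grötschel et al. (1995). Lemma 2 is related to the covering theorem of Benczúr and Frank (1999), but it concerns graphs in which one node falls short of its requirement. Its proof uses edge switching in the manner of Edmonds (1964). Completing one nearly feasible solution in many ways is an idea from matching theory (Pulleyblank & Edmonds, 1974).

Section 2 recalls the formulation and Section 3 introduces the inequalities. Section 4 contains two structural lemmas, from which Section 5 derives the facet results. Section 6 lists the cases left open.

We close this section with some notation. Throughout, $G$ is simple and $k\ge2$. A graph is $k$-node-connected if it has more than $k$ nodes and stays connected when at most $k-1$ nodes are deleted. For disjoint node sets $U$ and $W$, $[U,W]$ is the set of edges between them, and $\delta_G(W)=[W,V\setminus W]$. We write $x(F)=\sum_{e\in F}x(e)$.

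## 2. Formulation

A *solution* is a $k$-node-connected spanning subgraph of $G$, and kNCSP(G) is the convex hull of the incidence vectors of the solutions. These vectors satisfy

$$0\le x(e)\le1,\qquad e\in E,\tag{1}$$

$$x(\delta_{G\setminus Z}(W))\ge k-|Z|,\qquad Z\subset V,\ |Z|\le k-1,\ \emptyset\ne W\subsetneq V\setminus Z.\tag{2}$$

## 3. Dimension and valid inequalities

### 3.1. Dimension

From now on $G$ is $(k+1)$-node-connected. Then $G$ and all the graphs $G-e$ are solutions, so kNCSP(G) is full-dimensional. Hence a valid inequality $ax\ge\alpha$ with $a\neq0$ defines a facet if and only if its face is nonempty and every equation holding on the face is a multiple of $ax=\alpha$.

### 3.2. Fan-partition inequalities

Let $(V_0,V_1,\dots,V_p)$ be a partition of $V$, and let $N=\{1,\dots,p\}$. We call $V_0$ the *core* and $V_1,\dots,V_p$ the *parts*. For each $i\in N$, choose $Z_i\subseteq V_0$ with $|Z_i|\le k-1$ and $V_i\cup Z_i\ne V$.

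The *fan* of $V_i$ is $A_i=[V_i,Z_i]$, and its *demand* is $d_i=k-|Z_i|$. The index $i$ is *unit* if $d_i=1$. For $I\subseteq N$, put

$$d(I)=\sum_{i\in I}d_i,\qquad Z(I)=\bigcup_{i\in I}Z_i,\qquad h(I)=k-|Z(I)|,$$

and let $D=d(N)$.

An edge is *free* if it lies in a fan or inside one of $V_0,\dots,V_p$, and *charged* otherwise. Let $P$ be the set of charged edges, $P_0$ the set of those meeting $V_0$, and $G_0=(V,E\setminus P)$. The *fan-partition inequality* is

$$x(P)\ge\lceil D/2\rceil.\tag{3}$$

A solution is *tight* if it satisfies (3) with equality.

**Theorem 1.** *Inequality (3) is valid for kNCSP(G).*

**Proof.** Let $\sigma_i(x)=x(\delta_{G\setminus Z_i}(V_i))-d_i$, which is nonnegative by (2). The edges appearing in $\sigma_i$ are the charged edges at $V_i$. Therefore

$$2x(P)-D=\sum_{i\in N}\sigma_i(x)+x(P_0)\ge0.\tag{4}$$

Since $x(P)$ is an integer for every solution, (3) follows. □

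### 3.3. Comparison with F-node-partition inequalities

Let $Z\subset V$, let $\pi=(U,V_1,\dots,V_p)$ be a partition of $V\setminus Z$, and let $F\subseteq\delta_{G\setminus Z}(U)$. Let $Y_i$ be the set of nodes of $Z$ adjacent to $V_i$, and suppose $|Y_i|\le k-1$. Write $\delta_{G\setminus Z}(\pi)$ for the set of edges between different members of $\pi$. The F-node-partition inequality is

$$x(\delta_{G\setminus Z}(\pi)\setminus F)\ge\lceil D_F/2\rceil,\qquad D_F=\sum_{i=1}^p(k-|Y_i|)-|F|.\tag{5}$$

**Theorem 2.** *Every inequality (5) with $p\ge2$ and $D_F>0$ follows from one fan-partition inequality and $x\ge0$.*

**Proof.** Let $V_0=U\cup Z$, and let $Z_i$ consist of $Y_i$ and the ends in $U$ of the edges of $F\cap\delta_G(V_i)$. Then $\sum_i(k-|Z_i|)\ge D_F$. Move into the core every part with $|Z_i|\ge k$. At least one part remains, and $D\ge D_F$. Moreover, every charged edge belongs to $\delta_{G\setminus Z}(\pi)\setminus F$. □

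**Remark 1.** Take $G=K_{25}$, $k=4$, $p=3$, $|Z|=1$ and $|U|=|V_1|=|V_2|=|V_3|=6$. Let $F$ be a matching with two edges at each part. The hypotheses of Theorem 9 and Corollary 4 of Mahjoub et al. (2017) hold. Both (5) and the associated inequality (3) have right-hand side 2, but (3) omits 30 of the edges of (5). Thus (5) does not define a facet.

## 4. Structural properties

We first record three standard facts.

**Lemma 1.** *If $H$ is $k$-node-connected, then so is the graph obtained by*

(a) *adding a node with at least $k$ neighbours;*

(b) *subdividing an edge $st$ by a new node $u$, and joining $u$ to at least $k-2$ further nodes;*

(c) *deleting an edge $f$ whose ends are joined by $k$ internally disjoint paths in $H-f$.*

**Proof.** Delete a set $X$ of at most $k-1$ nodes. In (a) a neighbour of the new node survives. In (c), if both ends of $f$ survive, so does one of the paths. In (b), if $u\notin X$, then $u$ keeps a neighbour and the path $s,u,t$ plays the role of $st$. If $u\in X$, then $H\setminus(X-u)$ is 2-node-connected, so it stays connected without $st$. □

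Consider now the following conditions.

**(C1)** $D$ is odd.

**(C2)** $d(N\setminus I)\ge h(I)+1$ for every nonempty $I\subseteq N$ with $h(I)\ge1$.

**(C3)** $|\{j\in N: Z_j\subseteq Z_i\}|<D/2$ for every unit index $i$.

Given a multigraph $M$ on $N$ and a nonempty $I\subseteq N$, put $\varphi(I)=h(I)-|\delta_M(I)|$. We call $I$ *deficient* if $\varphi(I)\ge1$. The function $h$ is supermodular and nonincreasing. So, when $I\cap J$, $I\setminus J$ and $J\setminus I$ are nonempty, the usual identities for cuts give

$$\varphi(I)+\varphi(J)\le\varphi(I\cap J)+\varphi(I\cup J)-2\,|[I\setminus J,\,J\setminus I]|,\tag{6}$$

$$\varphi(I)+\varphi(J)\le\varphi(I\setminus J)+\varphi(J\setminus I)-2\,|[I\cap J,\,N\setminus(I\cup J)]|.\tag{7}$$

**Lemma 2.** *Suppose that (C1)–(C3) hold. Let $i\in N$ and $z\in V_0\setminus Z_i$. There is a loopless multigraph $M(i,z)$ on $N$ such that*

1. *$i$ has degree $d_i-1$, and each $j\ne i$ has degree $d_j$;*
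2. *the only deficient sets are $\{i\}$ and possibly one pair $\{i,l\}$. In the latter case $d_i=2$, $d_l=1$, $il$ is an edge, $Z_i\subset Z_l$ and $z\notin Z_l$.*

**Proof.** Call *realization* a loopless multigraph with the degrees in 1. These degrees have an even sum by (C1). By (C2) applied to singletons, none exceeds the sum of the others. These two properties guarantee that a realization exists (Hakimi, 1962). It has $(D-1)/2\ge1$ edges.

*Switching* two disjoint edges $st$ and $uv$ means replacing them by $su$ and $tv$. This lowers $|\delta_M(J)|$ only if $J\cap\{s,t,u,v\}$ is $\{s,u\}$ or $\{t,v\}$, and then by 2. A component is *nontrivial* if it has an edge.

*Case 1. Some realization has only one nontrivial component.*

Among such realizations, choose $M$ to minimize first $\Delta=\max_I\varphi(I)$, and then the number of sets attaining $\Delta$. Note that $\varphi(\{i\})=1$ and $\varphi(\{j\})=0$ for $j\ne i$. Suppose that a set other than $\{i\}$ is deficient. We choose a set $I$ with $\varphi(I)=\Delta$ as follows.

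(α) If $\Delta\ge2$, take a minimal such set. If $\Delta=1$ and some deficient set avoids $i$, take a minimal deficient set avoiding $i$.

(β) Otherwise $\Delta=1$ and all deficient sets contain $i$. By supermodularity of $\varphi$ they are closed under union. Take the largest one.

In both cases $|I|\ge2$. In (α) no proper subset of $I$ attains $\Delta$, and in (β) only subsets of $I$ do.

Every $t\in I$ has a neighbour in $I$. If this failed for $t\ne i$, we would have $|\delta_M(I)|\ge d_t\ge h(I)$. If it failed for $t=i$, we would have $\varphi(I-i)\ge\Delta$, which is excluded in both (α) and (β).

By (C2), the degrees outside $I$ sum to at least $d(N\setminus I)-1\ge h(I)>|\delta_M(I)|$. Hence some edge has both ends outside $I$. All edges lie in one component, and a shortest path from $I$ to an end of such an edge has length one. So there is a path $s,t,u,v$ with $s,t\in I$ and $u,v\notin I$.

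Switch $st$ and $uv$. The path becomes $s,u,t,v$, so there is still only one nontrivial component, and $\varphi(I)$ drops by 2. Let $J$ be a set whose value increases, and consider the values before the switch.

- If $J$ contains $s$ and $u$, then the edge $tu$ is counted in the last term of (6), and one of $I\cap J$, $I\cup J$ has value at most $\Delta-1$.
- If $J$ contains $t$ and $v$, then $tu$ is counted in the last term of (7), and one of $I\setminus J$, $J\setminus I$ has value at most $\Delta-1$.

Thus $\varphi(J)\le\Delta-3$ before the switch, and $\varphi(J)\le\Delta-1$ after it. This contradicts the choice of $M$.

*Case 2. Every realization has at least two nontrivial components.*

Switching an edge of a cycle (possibly of length two) with an edge of another component merges the two components. So some realization is a forest. Every such forest has $p-(D-1)/2$ components. Call a nontrivial component $Q$ *poor* if $h(Q)\ge1$, and choose a forest realization with as few poor components as possible.

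Suppose $Q$ is poor. It has a leaf $l\ne i$. Then $l$ is unit, and $Z(Q)=Z_l$. Call $j$ *foreign* if $Z_j\not\subseteq Z_l$. By (C3) there are at least $p-(D-1)/2$ foreign indices, and none lies in $Q$. So another component contains two of them. Let $uv$ be an edge of the path between these two. Switching $uv$ with any edge of $Q$ produces two trees, each containing a foreign index.

If $Q$ contained two unit indices, we could switch an edge of the path between them. Neither new tree would be poor, contrary to our choice. Hence $l$ is the only unit index of $Q$. It follows that $Q$ is a path from $i$ to $l$ and that $d_i=2$. In particular, $Q$ is the only poor component.

We may also assume $z\notin Z_l$. Otherwise $Z_l=Z_i+z$, and we switch $uv$ with the edge at $l$. The new tree containing $l$ is not poor, so by minimality the one containing $i$ is. By the argument above, it is a path from $i$ to a unit index $l'$. It contains a foreign index, so $Z_{l'}\ne Z_i+z$. As $Z_i\subset Z_{l'}$, we get $z\notin Z_{l'}$.

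If $d_i=2$, we finally repeat the following step as long as it applies, whether or not a poor component exists. Let $j$ be the neighbour of $i$. Suppose that $d_j=2$, and that either $Z_j=Z_i$ or the component $Q$ of $i$ is poor. Then replace the two edges at $j$ by one edge joining its neighbours, and use $j$ to subdivide an edge of another component. This step shrinks $Q$, keeps $Z(Q)$ and creates no new poor component. At the end, the neighbour $j$ of $i$ has $Z_j\ne Z_i$, and the poor component, if there is one, is $\{i,l\}$.

Now let $I$ be deficient, and put $\eta=h(I)$. If $\eta=1$, then $I$ is a union of components, each of them poor or equal to $\{i\}$. Thus $I=\{i\}$ or $I=\{i,l\}$. If $\eta\ge2$, then $d_j\ge\eta$ for all $j\in I$. Since $I$ spans at most $|I|-1$ edges,

$$|\delta_M(I)|\ge\eta|I|-1-2(|I|-1)=\eta-1+(\eta-2)(|I|-1).$$

As $I$ is deficient, equality holds and the last term vanishes. So $i\in I$, $I$ spans a tree, and $d_j=\eta$ for all $j\in I$, which means that $Z_j=Z(I)$. If $|I|\ge2$, then $d_i=\eta=2$ and the neighbour $j$ of $i$ has $Z_j=Z_i$, which we have excluded. Hence $I=\{i\}$. □

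## 5. Facial aspect

### 5.1. Complete graphs

**Theorem 3.** *Let $G$ be complete, $p\ge2$ and $|V_0|\ge k+2$. Suppose that every part consisting of a single node has demand one. Then inequality (3) defines a facet of kNCSP(G) if and only if (C1), (C2), (C3) and the following condition hold.*

**(C4)** *$|V_i|\ge d_i+1$ for every $i\in N$ with $|V_i|\ge2$.*

*The four conditions are necessary even without the assumption on single-node parts.*

**Proof.** *Necessity.* Suppose that (3) defines a facet. As $|P_0|\ge3$, no variable is constant on it.

If $D$ were even, (4) would give $x(P_0)=0$ on the facet. So (C1) holds, and every tight solution satisfies

$$\sum_{i\in N}\sigma_i(x)+x(P_0)=1.\tag{8}$$

Suppose that $I$ violates (C2), and let $W=\bigcup_{i\in I}V_i$. By (2) with $Z=Z(I)$, every solution has at least $h(I)$ charged edges leaving $W$. If $I=N$, these edges lie in $P_0$, so $\sigma_1(x)=0$ on the facet. This equation omits the edges of $P_0$ at $V_2$, a contradiction. If $I\ne N$, take $e\in P_0$ at a part outside $W$. By (8), a tight solution containing $e$ has at most $d(N\setminus I)-1<h(I)$ charged edges leaving $W$. So $x(e)=0$ on the facet, again a contradiction.

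Suppose that $i$ violates (C3), and let $I=\{j:Z_j\subseteq Z_i\}$. Then $|I|\ge(D+1)/2$, and $I\ne N$ by (C2). Every solution stays connected when $Z_i$ is deleted, so it has at least $|I|$ charged edges meeting the parts indexed by $I$. A tight solution has no other charged edge. Hence the edges of $P_0$ at the other parts vanish on the facet, a contradiction.

Finally, suppose $2\le m=|V_i|\le d_i$. In a solution, each node of $V_i$ meets at least $d_i-m+1$ charged edges. If an edge inside $V_i$ is absent, then $V_i$ meets at least $m(d_i-m+1)+2\ge d_i+2$ charged edges, contrary to (8). So such an edge has value 1 on the facet. This contradiction proves (C4).

*Sufficiency.* A *lift* of $M=M(i,z)$ is a matching $L$ of $G$ obtained by replacing each edge $jj'$ of $M$ by an edge of $[V_j,V_{j'}]$. Lifts exist by (C4) and the assumption on single-node parts. A lift can be chosen to avoid any two given nodes of $V_i$ (its only node, if $|V_i|=1$), as well as one given node of any other part with at least two nodes. We say that an edge $e$ *completes* $L$ if $G_0+L+e$ is a tight solution.

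**Claim 1.** *Let $uv$ be a charged edge with $u\in V_i$, such that neither $u$ nor $v$ is an end of an edge of $L\cap\delta_G(V_i)$. If a pair $\{i,l\}$ is deficient, suppose also that $v\notin V_l\cup Z_l$. Then $uv$ completes $L$. Moreover, if $i$ is unit, then $H_i=(G_0+L)\setminus V_i$ is $k$-node-connected.*

**Proof.** Let $|X|\le k-1$, and let $W$ be a component of $(G_0+L)\setminus X$ not containing $V_0\setminus X$. Let $I$ index the parts that meet $W$. Each $V_j\cup Z_j$ is a clique of $G_0$, so $V_j\setminus X\subseteq W$ and $Z_j\subseteq X$ for $j\in I$. Every edge of $L$ coming from $\delta_M(I)$ therefore has an end in $X$. Since $L$ is a matching that avoids $V_0$,

$$k-1\ge|X|\ge|Z(I)|+|\delta_M(I)|.$$

So $I$ is deficient. If $I=\{i\}$, then equality holds, and $X$ consists of $Z_i$ and one end of each edge of $L\cap\delta_G(V_i)$. If $I=\{i,l\}$, then $X=Z_l$. In both cases $u\in W$ and $v\notin W\cup X$. Thus $W$ is the only such component, and $uv$ joins it to the rest. The resulting solution has $|L|+1=(D+1)/2$ charged edges.

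If $i$ is unit, it is isolated in $M$. A separator of $H_i$ with at most $k-1$ nodes would give, by the same count, a deficient set avoiding $i$. There is no such set. □

**Claim 2.** *Every free edge is absent from some tight solution.*

**Proof.** By Claim 1, applied to an edge $uz$, there is a tight solution $T$ containing $G_0$. If an edge lies in a clique of $G_0$ with $k+2$ nodes, it can be deleted from $T$ by Lemma 1(c). This covers the edges inside $V_0$, and the free edges meeting $V_i$ when $|V_i|\ge d_i+2$.

Let $V_i=\{u\}$ and $w\in Z_i$. Subdivide an edge of $L$ in $H_i$ by $u$, and join $u$ to $Z_i-w$. By Lemma 1(b) this gives a tight solution without $uw$.

Let $|V_i|=d_i+1$, so that the clique $K=V_i\cup Z_i$ has $k+1$ nodes. By Lemma 1(c), an edge of $K$ can be deleted from $T$ if its ends are joined by another path with interior outside $K$. The graph $T\setminus Z_i$ is $d_i$-node-connected. By Menger's theorem it contains $d_i$ disjoint paths from $V_i$ to $V_0\setminus Z_i$, each meeting $V_i$ only in its first node.

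Extending one of these paths by an edge of the core, we can delete the edge from its first node to any given node of $Z_i$. If $d_i\ge2$, then by joining two of the paths in the core we can delete the edge between their first nodes. Permutations of $V_i$ preserve both $G$ and (3). So all free edges meeting $V_i$ are covered, except the edge $uv$ when $d_i=1$ and $V_i=\{u,v\}$.

In that case $G_0\setminus(V_i\cup Z_i)$ has $|\{j:Z_j\subseteq Z_i\}|$ components, which is at most $|L|$ by (C3). Hence some $st\in L$ lies on a cycle of $H_i\setminus Z_i$. Replace $st$ by the path $s,u,v,t$, and join $u$ and $v$ to $Z_i$. The result is $k$-node-connected by Lemma 1(b). The $k-1$ nodes of $Z_i$ and the cycle allow us to delete $uv$ by Lemma 1(c). The remaining solution is tight. □

Now let $bx=\beta$ hold for all tight solutions. Adding a free edge to a tight solution keeps it tight, so $b$ vanishes on the free edges by Claim 2. It remains to prove the following.

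**Claim 3.** *The vector $b$ is constant on $P$.*

**Proof.** Edges completing the same lift have the same coefficient. Let $z\in V_0\setminus Z_i$ and $u,u'\in V_i$, and take a lift of $M(i,z)$ avoiding $u$ and $u'$. By Claim 1 it is completed by $uz$, by $u'z$, and by $uw$ for all $w\in V_0\setminus Z_i$, except possibly the single node of $Z_l\setminus Z_i$. Since $|V_0\setminus Z_i|\ge3$, any two choices of $z$ have an admissible $w$ in common. Hence $b$ takes a single value $\rho_i$ on $[V_i,V_0\setminus Z_i]$.

Next let $u\in V_i$ and $v\in V_j$, where $j\neq i$ is not a unit neighbour of $i$ in $M(i,z)$. Choose a lift avoiding $u$. If $j$ is adjacent to $i$, then $|V_j|\ge2$, and we let the lift avoid $v$ too. Both $uv$ and $uz$ complete it. Thus

$$b=\rho_i\ \text{ on }[V_i,V_j],\ \text{ unless $j$ is a unit neighbour of $i$ in } M(i,z).\tag{9}$$

It follows that all non-unit indices share one value $\rho$. A unit index $j$ is isolated in $M(j,z')$, for any $z'\in V_0\setminus Z_j$. So all charged edges meeting a part of demand one share one value $\rho'$.

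Suppose that there are both a non-unit index $i$ and a unit index $j$, and let $L$ be a lift of $M(j,z')$. If the $d_i$ edges of $L$ at $V_i$ all go to parts of demand one, then there are at least $d_i$ unit indices. One of them is not adjacent to $i$ in $M(i,z)$, and (9) gives $\rho=\rho'$.

Otherwise some $st\in L$ has $b(st)=\rho$. Take $u\in V_j$. By Lemma 1(b) and (a) applied to $H_j$, the graph $G_0+L-st+su+ut$ is a tight solution. So is $G_0+L+uz'$. Comparing the two gives $2\rho'-\rho=\rho'$, that is, $\rho=\rho'$. □

Thus $bx=\beta$ is a multiple of $x(P)=(D+1)/2$, and the theorem is proved. □

The conditions can be tested in polynomial time. Indeed, (C2) says that $|Z(N)|\ge k$ and that the submodular function $|Z(I)|+d(N\setminus I)$ is at least $k+1$ on the nonempty proper subsets of $N$.

For unit demands, Theorem 3 takes the following form, with no condition on the sizes of the parts.

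**Corollary 1.** *Let $G$ be complete, $p\ge2$, $|V_0|\ge k+2$ and $d_i=1$ for all $i$. Then (3) defines a facet if and only if $p$ is odd and no set occurs more than $(p-1)/2$ times among $Z_1,\dots,Z_p$.*

We also obtain a characterization for the F-node-partition inequalities themselves.

**Corollary 2.** *Consider (5) on a complete graph, with $p\ge2$, $|U\cup Z|\ge k+2$ and $r=k-|Z|\ge2$. Suppose that $F$ has at most $r-1$ edges at each part, and exactly $r-1$ at each single-node part. Let $s$ be the number of single-node parts and $q=p-s$. Let $\mu$ be the largest number of single-node parts having the same neighbours in $F$. Then (5) defines a facet if and only if*

(i) *every part with at least two nodes has at least $r+1$ nodes and meets no edge of $F$;*

(ii) *$qr+s$ is odd;*

(iii) *$\mu\le s-2$, and $q=0$ or $s\ge r+1$;*

(iv) *$2\mu<s+q(r-2)$.*

**Proof.** Take the inequality (3) constructed in Theorem 2. Suppose that $F$ meets a part with at least two nodes. Then either (3) has a smaller support than (5), or $D>D_F$. In the latter case, (3) has a larger right-hand side or $D$ is even. In none of these cases does (5) define a facet.

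If $F$ meets no such part, then (5) coincides with (3), and the $q$ larger parts have $Z_i=Z$. Conditions (C4), (C1), (C2) and (C3) then read (i), (ii), (iii) and (iv), respectively. □

**Remark 2.** The assumption on single-node parts cannot simply be dropped from Theorem 3. Let $k=6$, and take three single-node parts with disjoint sets $Z_i$ of size 3. Conditions (C1)–(C4) hold and (3) has right-hand side 5, but every solution has at least 6 charged edges.

### 5.2. General graphs

We now let $G$ be any $(k+1)$-node-connected graph, and we assume the following.

**(H1)** $p\ge3$ is odd, all demands equal one, and $G[V_0]$ is $(k+1)$-node-connected.

**(H2)** For each $i\in N$, either $V_i$ is a single node adjacent to all of $Z_i$, or $G[V_i]$ is $(k+1)$-node-connected and $A_i$ contains a matching covering $Z_i$.

A subset of $\delta_G(V_i)$ *anchors* $V_i$ if it contains $k$ edges which, when $|V_i|\ge2$, form a matching. By Menger's theorem, the edges leaving $V_i$ in any solution anchor $V_i$. A charged edge $e$ at $V_i$ *serves* $V_i$ if $A_i+e$ anchors $V_i$.

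Let $\Gamma^*$ be the graph on $N$ in which $i$ and $j$ are adjacent if some edge serves both $V_i$ and $V_j$. Let $\Gamma$ be its spanning subgraph formed by the edges $ij$ with $Z_i\ne Z_j$. Put

$$B=\{i\in N:\ \Gamma-i\text{ has a perfect matching}\}.$$

We *realize* a matching of $\Gamma$ by choosing, for each of its edges, an edge of $G$ serving both parts.

**Theorem 4.** *Suppose that (H1) and (H2) hold. Inequality (3) defines a facet of kNCSP(G) if the following hold.*

(i) *Every charged edge serves some $V_i$ with $i\in B$.*

(ii) *$\Gamma^*[B]$ is connected.*

(iii) *For every $i\in N$ and $f\in A_i$, one of the following holds.*

- (a) *$A_i-f+e$ anchors $V_i$ for some charged edge $e$ at $V_i$.*
- (b) *There are edges $e'\in[V_i,V_j]$ and $e''\in[V_i,V_l]$, with $j\ne l$ in $N-i$, serving $V_j$ and $V_l$ respectively, such that $A_i-f+e'+e''$ anchors $V_i$, the graph $\Gamma\setminus\{i,j,l\}$ has a perfect matching, and $(A_i-f)\cup A_j\cup A_l$ covers at least $k$ nodes of $V_0$.*

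*If every charged edge serves each part that it meets, these conditions are also necessary.*

**Proof.** Let $|X|\le k-1$. We say that $X$ *isolates* $V_i$ if $V_i\not\subseteq X$ and $X$ meets every edge of $A_i$. In that case (H2) gives $|X|=k-1$ and $X\subseteq V_i\cup Z_i$. Also, $X$ misses every edge $e$ serving $V_i$, since its nodes lie on the other $k-1$ edges of an anchoring set in $A_i+e$. If $X$ isolates two parts $V_i$ and $V_j$, then $X=Z_i=Z_j$.

After $X$ is deleted, we call *main* the component containing $V_0\setminus X$. In $G_0\setminus X$, it contains $V_i\setminus X$ whenever $V_i$ is not isolated.

**Claim 4.** *Let $C\subseteq P$. Suppose that each part is served by an edge of $C$, and that an edge of $C$ leaves every nonempty union of parts having the same set $Z_i$. Then $G_0+C$ is a solution. This remains true if, in (H1) and (H2), the core and the parts are only required to be $k$-node-connected instead of $(k+1)$-node-connected.*

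**Proof.** If $X$ isolates exactly one part, an edge serving it joins it to the main component. If $X$ isolates several, they all have $Z_i=X$, and the charged edges at them miss $X$. A component other than the main one would be a union of such parts left by no edge of $C$. □

*Sufficiency.* Let $i\in B$, and let $C_i$ realize a perfect matching of $\Gamma-i$. By Claim 4, $G_0+C_i+e$ is a tight solution for every $e$ serving $V_i$. By (i), every charged edge lies in such a solution.

We show that every free edge $f$ is absent from some tight solution. If $f$ lies inside the core or a part, this follows from the last statement of Claim 4. Let $f\in A_i$. In case (a), take a tight solution as above that contains $e$. In $G-f$, condition (H2) still holds and $e$ serves $V_i$. So Claim 4 applies to $G-f$.

In case (b), let $C$ realize a perfect matching of $\Gamma\setminus\{i,j,l\}$, and let $T=G_0-f+C+e'+e''$. This graph has $(p+1)/2$ charged edges. Delete a set $X$ of at most $k-1$ nodes. By the proof of Claim 4, all remaining nodes outside $V_i\cup V_j\cup V_l$ lie in the main component.

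Suppose that $V_i\setminus X$ is nonempty and outside the main component. Then $X$ meets every edge of $A_i-f$. By the anchoring property it misses one of $e'$, $e''$, say $e'$. So $X$ isolates $V_j$, and $X\subseteq V_j\cup Z_j$. Then $X$ misses $e''$ and isolates $V_l$ as well. Hence $X=Z_j=Z_l$, and $X$ contains all the ends in $V_0$ of $(A_i-f)\cup A_j\cup A_l$, contrary to (b).

Thus $V_i\setminus X$ lies in the main component. If $V_j$ or $V_l$ is isolated, then $e'$ or $e''$ joins it to $V_i\setminus X$. So $T$ is a tight solution.

Now let $bx=\beta$ hold for all tight solutions. As before, $b$ vanishes on the free edges. For $i\in B$, every edge serving $V_i$ has coefficient $\beta-b(C_i)$. These values coincide by (ii), so $b$ is constant on $P$ by (i). Hence (3) defines a facet.

*Necessity.* Suppose that (3) defines a facet and that every charged edge serves each part that it meets. By (4), tight solutions satisfy (8). So their charged edges, viewed on the parts, form one of the following:

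- an edge from one part to the core, and a perfect matching of the other parts;
- a path on three parts, and a perfect matching of the other parts.

Two matched parts have different sets $Z_i$, since a common set would be a separator of size $k-1$. For the same reason, the three sets on the path are not all equal. So in both cases the charged edges consist of a realization of a perfect matching of $\Gamma-i$, for some $i\in B$, and one *extra* edge at $V_i$. In particular $B$ is nonempty, and it is the set of nodes missed by some maximum matching of $\Gamma$.

By the Gallai–Edmonds theorem (see Lovász and Plummer (1986)), each component $K$ of $\Gamma[B]$ has odd order, and every maximum matching of $\Gamma$ has $(|K|-1)/2$ edges inside $K$. So a perfect matching of $\Gamma-i$ has $(|K|+1)/2$ edges meeting $K$ if $i\notin K$, and one fewer if $i\in K$. None of its edges meets two such components.

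Let $B'$ be a component of $\Gamma^*[B]$. It is a union of components $K$. Let $P'$ be the set of charged edges meeting a part indexed by $B'$. The extra edge belongs to $P'$ exactly when $i\in B'$. Therefore

$$x(P')=\sum_{K\subseteq B'}\frac{|K|+1}{2}$$

on the facet, which forces $P'=P$. This gives (i). Every part meets a charged edge, so every index outside $B'$ is adjacent to $B'$ in $\Gamma^*$. Hence $B'=B$, which is (ii).

Finally let $f\in A_i$, and take a tight solution without $f$. If $V_i$ meets one charged edge of this solution, then (a) holds. Otherwise $V_i$ is the middle of a path on three parts $V_j,V_i,V_l$, and the other parts are matched in $\Gamma$. The neighbours of $V_i\cup V_j\cup V_l$ in the solution are ends of edges of $(A_i-f)\cup A_j\cup A_l$, and there are at least $k$ of them. So (b) holds. □

Conditions (i)–(iii) require polynomially many matching computations. For odd cycles they simplify, and the extra assumption for necessity is not needed. Indices below are taken modulo $p$.

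**Corollary 3.** *Suppose that (H1) and (H2) hold, and that there are edges $e_i\in[V_i,V_{i+1}]$ such that, for all $i\in N$,*

1. *$Z_i\ne Z_{i+1}$;*
2. *$Z_{i-1}\ne Z_{i+1}$ or $|Z_i\cup Z_{i+1}|\ge k+1$;*
3. *if $|V_i|\ge2$, then $A_i+e_{i-1}+e_i$ contains a matching of size $k+1$.*

*Then (3) defines a facet if and only if every charged edge serves some part.*

**Proof.** The edges $e_i$ give an odd Hamiltonian cycle of $\Gamma$. So $B=N$ and (ii) holds. Condition (iii)(b) holds with $e'=e_{i-1}$ and $e''=e_i$. Theorem 4 now gives sufficiency.

Conversely, if (3) defines a facet, then each charged edge $e$ lies in a tight solution. The other $(p-1)/2$ charged edges of this solution miss some part $V_i$. Since $V_i$ is anchored in the solution, $e$ serves $V_i$. □

The configuration of Theorem 9 of Mahjoub et al. (2017) is of this kind. Here $V_0$ and the sets $Z_i$ are those of Theorem 2, and $e_i$ is the cycle edge between $V_i$ and $V_{i+1}$, understood to be common to their sets $S_i$ and $S_{i+1}$. Their condition (v) gives $|Z_i\cup Z_{i+1}|\ge k+1$. Inequalities (3) and (5) then have the same right-hand side, so (5) can define a facet only if it coincides with (3). Hence, for that configuration, (5) defines a facet exactly when $F$ contains every edge of $[V_i,Z_i\cap U]$, for all $i$, and every charged edge serves some part.

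## 6. Conclusion

We have strengthened the F-node-partition inequalities to the fan-partition inequalities. For complete graphs with at least two parts and a core of at least $k+2$ nodes, we have characterized the facets among them, except when a single-node part has demand two or more. For general graphs satisfying (H1) and (H2), we have given a matching criterion. It turns the odd cycle theorem of Mahjoub et al. (2017) into a necessary and sufficient statement.

Three questions remain open. The first is the case of single-node parts with larger demands, where Remark 2 shows that more conditions are needed. The second is the case of small cores. The third is the separation problem for the new inequalities, which would have to be addressed before testing them in a Branch-and-Cut algorithm.
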